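# On the Limits of ReLU Lagrangian Cuts: Trading ReLU Functions for Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU Lagrangian cuts for two-stage stochastic mixed integer programs dualize nonanticipativity constraints written with one ReLU function per first-stage variable. We ask how much can be gained by using the best cut coefficients and an arbitrary network of $k$ ReLU functions, kept fixed during the run. For each fixed dimension $n\ge2$ and large $M$, we construct a two-scenario instance on the unit cube with $M$-Lipschitz recourse and size polylogarithmic in $M$. Every such network, even one designed for this instance, needs $M^{n-1}/2^k$ iterations, up to a polylogarithmic factor, to reduce the relative gap below $1/3$. This holds with any number of valid scenario cuts at each iterate, tight or not.

A sawtooth network matches the bound up to a polylogarithmic factor, using at most $2^k$ cuts per scenario and iteration. This upper bound assumes nonnegative first-stage costs and recourse functions that are at least one and are built from polylogarithmically many affine pieces of slope at most $M$.

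Finally, for every network on two variables, we give an instance with discontinuous recourse on which the method, started from the Benders cuts and using tight cuts at its iterates, fails to converge for every choice of multipliers.

## 1. Introduction

We study the two-stage stochastic mixed integer program (SMIP)

$$v^*=\min_{x\in\bar X}\ c^\top x+\mathcal Q(x),\qquad \mathcal Q(x)=\sum_{s\in[N]}p_sQ_s(x). \tag{1}$$

Here $\bar X\subseteq\mathbb R^n$ is a mixed integer linear set, and scenario $s$ has probability $p_s$ and local recourse function

$$Q_s(x)=\min\{(q^s)^\top y:\ W^sy\ge h^s-T^sx,\ y\in\mathbb Z^{m_1}\times\mathbb R^{m_2}\}.$$

We keep the setting of Deng and Xie (2024).

**Assumption 1.** The data are rational, $\bar X$ is nonempty and bounded, and each $Q_s$ is finite and bounded below on $\bar X$.

Deng and Xie replace the nonanticipativity constraint $x=\hat x$ by $(x_i-\hat x_i)^+=(x_i-\hat x_i)^-=0$ for $i\in[n]$. They prove strong duality for this reformulation. It gives a cut that is tight at $\hat x$ and needs only $n$ binary variables in the master problem. They then strengthen the coefficients and propose these cuts as an alternative to binarizing continuous decisions.

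Two improvements suggest themselves: better coefficients, and more ReLU functions in the reformulation. This paper bounds what the two can achieve together.

### 1.1. Related literature

Zou et al. (2019) show that linear Lagrangian cuts are tight for binary states, and they treat other states by binary expansion. Ahmed et al. (2022) avoid the expansion for Lipschitz recourse through reverse norm and augmented Lagrangian cuts. The tight 1-norm versions of both are ReLU Lagrangian cuts (Deng and Xie 2024).

Later work pursues stronger coefficients and richer nonlinear terms. Bansal and Küçükyavuz (2026a, b) select Pareto-optimal coefficients by normalizing the ReLU dual. Yang and Yang (2025) refine a lifted state space during the run. Qu et al. (2026) derive additional cut terms for integer states from the instance data.

The closest complexity results are those of Zhang and Sun (2022), who prove upper and lower iteration bounds with exponent $n$ for generalized conjugacy cuts. Their lower bound concerns their own cut family and general Lipschitz costs. Sun et al. (2021) give iteration bounds for augmented Lagrangian cuts with bounded multipliers. We know of no earlier lower bound that covers all ReLU network reformulations, with arbitrary multipliers, on one small mixed integer linear instance.

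Convergence proofs such as that of Zhang and Jiang (2026) require the cuts to be uniformly Lipschitz. Bansal and Küçükyavuz (2026a, b) describe tightness of ReLU cuts as ensuring asymptotic convergence for general mixed integer states. We show that tightness alone does not.

### 1.2. Summary of contributions

Throughout, $n\ge2$ is fixed, cuts are derived scenario by scenario, and one network serves all scenarios and iterations.

1) We construct an instance with $M$-Lipschitz recourse and $O(\log^3M)$ variables and constraints that is hard for all networks at once. With $k$ ReLU functions, a relative gap below $1/3$ requires cuts at $M^{n-1}/(2^k\log^{8n}M)$ or more distinct points (Theorem 1).

2) We show that this trade-off is sharp up to polylogarithmic factors for normalized instances with polylogarithmically many affine pieces, when up to $2^k$ cuts per scenario may be added in an iteration (Theorem 2). On this class, strengthening the cuts of Deng and Xie improves the worst case over the best reverse norm cuts by at most a polylogarithmic factor.

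3) For each network on two variables, we give an instance with discontinuous recourse and optimal value 2. After initialization with Benders cuts, tight cuts at the iterates leave the lower bound below 1 and the upper bound at least 3 forever (Theorem 3).

**Organization.** Section 2 defines the cuts. Sections 3 and 4 give the lower and upper bounds. Section 5 treats discontinuous recourse, and Section 6 concludes.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\tau^+=\max\{\tau,0\}$. The function $\log$ has base 2, and Lipschitz constants refer to the 1-norm. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.

## 2. Cuts from ReLU Networks

This section extends the ReLU reformulation to networks of any depth, with arbitrary real weights and biases.

**Definition 1 (ReLU Network).** A network with $k$ ReLU functions computes, for $u\in\mathbb R^n$ and $j\in[k]$,

$$\xi_j(u)=\alpha_j^\top u+\sum_{l\in[j-1]}\beta_{jl}z_l(u)+\beta_{j0},\qquad z_j(u)=\xi_j(u)^+.$$

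We identify it with the map $\varphi(u)=(u,\ z(u)-z(0))\in\mathbb R^{n+k}$.

The constraint $\varphi(x-\hat x)=0$ is equivalent to $x=\hat x$. Dualizing it gives the following cuts.

**Definition 2 ($\varphi$-Cuts).** A $\varphi$-cut for scenario $s$ with *anchor* $\hat x\in\bar X$ is an inequality

$$\theta_s\ge\pi_0+\pi^\top\varphi(x-\hat x)$$

whose right-hand side is at most $Q_s(x)$ on $\bar X$. It is *tight* if $\pi_0=Q_s(\hat x)$.

For $k=n$ and $z_j(u)=u_j^+$, the tight $\varphi$-cuts are exactly the ReLU Lagrangian cuts, because $u_j^-=u_j^+-u_j$. In general, all cuts with the same anchor can be modeled with the same $k$ binary variables.

The master problem minimizes $c^\top x+\sum_sp_s\theta_s$ over $x\in\bar X$ subject to the current cuts, starting from valid linear lower bounds. Iteration $t$ of the *cutting plane method* solves it to obtain a point $x^t$ and a value $lb_t$, and sets

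$$ub_t=\min_{i\le t}\{c^\top x^i+\mathcal Q(x^i)\}.$$

The method stops with relative gap $\varepsilon$ if $lb_t\ge(1-\varepsilon)ub_t$. Otherwise it adds $\varphi$-cuts anchored at $x^t$, and possibly valid linear cuts. Cuts may be added separately or averaged over the scenarios.

**Definition 3 (Best Bound from Given Anchors).** For a finite set $A\subseteq\bar X$, let $v_\varphi(A)$ be the value of the master problem that contains, for every scenario, all valid linear cuts and all $\varphi$-cuts anchored in $A$.

Every rule for selecting or strengthening cuts satisfies $lb_{t+1}\le v_\varphi(\{x^1,\dots,x^t\})$. A lower bound on the number of anchors therefore applies to all such rules.

## 3. A Lower Bound for All Networks

We first explain the obstruction for the original cuts. We then build an instance on which no small network avoids it.

### 3.1. A single ramp

Suppose that $g\le Q_s$ is affine on a segment $[x-d,x+d]\subseteq\bar X$. Since $x=\frac34(x-d/3)+\frac14(x+d)$,

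$$Q_s(x-d/3)=1\ \text{ and }\ Q_s(x+d)\le5\quad\Longrightarrow\quad g(x)\le2. \tag{2}$$

Thus a cut must have a kink nearby in order to be accurate on a steep ramp.

**Example 1.** Let $\bar X=[0,1]^2$, $c=0$, $p_1=p_2=1/2$, $M\ge24$, and

$$Q_s(x)=\min\{5,\ \max\{1,\ 3+(-1)^sM(x_1+x_2-1)\}\}.$$

Then $v^*=3$. Take $x$ with $x_1+x_2=1$ and $x_1\in[1/4,3/4]$. If every anchor satisfies $|x_1-\hat x_1|\ge6/M$, then (2) applies to every ReLU Lagrangian cut with $d=(-1)^s(6/M,0)$. Hence at least $M/24$ anchors are needed to raise the bound above 2.

However, the single ReLU function $(u_1+u_2)^+$ solves this instance with two anchors. It yields the cuts $\theta_s\ge\min\{5,\,3+(-1)^sM(x_1+x_2-1)\}$, which together with $\theta_s\ge1$ describe both recourse functions. ⋄

### 3.2. One instance for all networks

Example 1 suggests fitting the network to the instance. Our main result shows that this does not help in the worst case.

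**Theorem 1.** *Fix $n\ge2$. For every sufficiently large integer $M$, there is an SMIP with $\bar X=[0,1]^n$, $c=0$, two equally likely scenarios, and $v^*=3$ that has the following properties.*

*(i) Each local recourse problem has $O(\log^3M)$ variables and constraints, with coefficients of $O(\log M)$ bits. Each $Q_s$ is $M$-Lipschitz and takes values in $[1,5]$.*

*(ii) For every $k\ge1$, every network $\varphi$ with $k$ ReLU functions, and every finite $A\subseteq\bar X$,*

$$v_\varphi(A)>2\quad\Longrightarrow\quad |A|\cdot2^k\ \ge\ \frac{M^{n-1}}{(\log M)^{8n}}.$$

*Proof.* See Appendix A.3. □

The instance places $J=O(\log^3M)$ ramps in disjoint cubes. Let $r=1/(10J)$ and $\bar x^j=\frac{2j-1}{2J}(1,\dots,1)$. For suitable normals $a^j\in[1/2,1]^n$, we set

$$Q_s(x)=\min\Big\{5,\ \min_{j\in[J]}\max\Big\{1,\ \frac{\|x-\bar x^j\|_\infty}{r},\ 3+(-1)^sM(a^j)^\top(x-\bar x^j)\Big\}\Big\}. \tag{3}$$

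Two lemmas show how to choose the normals. Let $D=[-1,1]^n$, which contains all differences $x-\hat x$. Call a point $u$ of a simplex $S$ *$(a,\lambda)$-thin* if there is no $v$ with $u\pm v\in S$ and $a^\top v\ge\lambda$. For suitable $\lambda$, a cut that is affine on $S$ can escape (2) only at thin points.

The first lemma bounds the volume of these points for a random normal, whatever the shape of $S$. Symmetric regions of this kind, called Macbeath regions, are a standard tool for similar volume estimates (Bárány and Larman 1988).

**Lemma 1.** *Let $S\subseteq D$ be an $n$-simplex with vertices $u^0,\dots,u^n$, and let $\lambda\in(0,1]$. Its $(a,\lambda)$-thin points have volume at most*

$$V(S,a):=n!\,\mathrm{vol}(S)\sum_{i=0}^n\prod_{j\ne i}\frac{\lambda}{\max\{\lambda,\ |a^\top(u^j-u^i)|\}}.$$

*If $a$ is uniform on $[1/2,1]^n$, then*

$$\mathbb E\,V(S,a)\le\bar V:=(n+1)\big(4\lambda(1+\ln(2n/\lambda))\big)^n.$$

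*Proof.* See Appendix A.1. □

The second lemma replaces the continuum of networks by a finite list. Put $P_k=2^k(k+2n)^n$.

**Lemma 2.** *For integers $k\ge1$ and $M\ge2$, there is a family of at most $2^{O(k^2(k+\log M))}$ templates with the following properties. Each template is a set of at most $P_k$ $n$-simplices in $D$ that cover $D$ except for volume $O(P_kM^{-n})$. Every network with $k$ ReLU functions is affine on each simplex of some template.*

*Proof.* See Appendix A.2. □

Only $k=O(\log M)$ matters in Theorem 1. A union bound, as in the construction of $\varepsilon$-nets (Haussler and Welzl 1987), then shows that $O(\log^3M)$ random normals include a difficult one for every template.

## 4. A Matching Network

This section shows that the factor $2^k$ and the exponent $n-1$ in Theorem 1 are both sharp. We work with the following class.

**Assumption 2.** After rescaling, $\bar X\subseteq[0,1]^n$. On $\bar X$ we have $c^\top x\ge0$ and $Q_s\ge1$. There is a set $\mathcal F$ of at most $K$ affine functions with $\|\nabla f\|_\infty\le M$, where $M\ge2$, such that each $Q_s$ is a minimum of maxima of members of $\mathcal F$ on $\bar X$.

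By linear programming duality, such a representation exists for some $K$ and $M$ when the integer recourse variables have finitely many admissible values and each admits a continuous completion for every $x\in\bar X$. Instance (3) satisfies Assumption 2 with $K=O(\log^3M)$.

Our network iterates the tent map, as in Telgarsky (2016). Ben-Tal and Nemirovski (2001) use a related folding to approximate the second-order cone.

**Definition 4 (Sawtooth Network).** For an integer $\ell\ge0$, the network $\varphi_\ell$ computes $|u_1|,\dots,|u_n|$ and then

$$\omega_{i,0}=|u_i|,\qquad \omega_{i,j}=\big|\,2\omega_{i,j-1}-\|u\|_1\big|,\qquad i\in[n-1],\ j\in[\ell].$$

Each absolute value $|\xi|=2\xi^+-\xi$ uses one ReLU function, so $k=n+(n-1)\ell$.

The network $\varphi_0$ is that of Deng and Xie. Each additional level halves the error in the following lemma.

**Lemma 3.** *Let $\psi:\mathbb R^n\to\mathbb R$ be positively homogeneous and $\Lambda$-Lipschitz, and let $\delta=2n2^{-\ell}$. There are at most $2^k$ functions $G_\sigma=\pi_\sigma^\top\varphi_\ell$ such that*

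$$\psi(u)\le\min_\sigma G_\sigma(u)\le\psi(u)+2\delta\Lambda\|u\|_1\qquad\text{for all }u.$$

*Proof.* See Appendix A.4. □

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and let $k=n+(n-1)\ell$. At each anchor, one can choose at most $2^k$ tight $\varphi_\ell$-cuts per scenario so that the cutting plane method stops with relative gap $\varepsilon$ within*

$$O\left(\Big(\frac{K\log M}{\varepsilon}\Big)^n\Big(1+\frac{M^{n-1}}{2^k\varepsilon^{n-1}}\Big)\right)$$

*iterations.*

*Proof.* See Appendix A.5. □

Theorem 2 counts iterations, not running time, and its cuts are constructed from $\mathcal F$. Together with Theorem 1, it determines the worst case.

**Corollary 1.** *Fix $n\ge2$ and $\varepsilon\in(0,1/3)$. Let $M$ be a large integer, let $k\ge n$, and consider the SMIPs that satisfy Assumptions 1 and 2 with $K\le\log^4M$. With the best network of $k$ ReLU functions and the best cuts, the worst-case number of iterations is*

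$$1+M^{n-1}/2^k$$

*up to a factor polylogarithmic in $M$. This holds whether the network is chosen before or after the instance.*

*Proof.* Stopping on instance (3) requires $lb_t\ge3(1-\varepsilon)>2$, so Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with the largest $\ell$ such that $n+(n-1)\ell\le k$. □

Two consequences follow for this class.

First, a polylogarithmic number of iterations requires $(n-1)\log M-O(\log\log M)$ ReLU functions per anchor. This is comparable to the $n\log M$ binary variables that encode the entire first-stage decision to precision $1/M$.

Second, when $\ell=0$, the single function $G(u)=\Lambda\|u\|_1$ satisfies Lemma 3. The proof of Theorem 2 therefore covers the reverse norm cut $\theta_s\ge Q_s(\hat x)-\rho\|x-\hat x\|_1$ with the least valid $\rho\ge0$. By Theorem 1, adding *all* ReLU Lagrangian cuts at each iterate improves its worst case by at most a polylogarithmic factor.

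## 5. Discontinuous Recourse

Assumption 1 also permits jumps in the recourse functions. Tight cuts can then fail altogether.

**Theorem 3.** *For every network $\varphi$ on $\mathbb R^2$, there is an SMIP satisfying Assumption 1, with $\bar X=[-1,1]^2$, two scenarios, and $v^*=2$, that has the following property. Suppose that the master problem starts with the Benders cuts describing the LP relaxations of both recourse problems. Suppose also that each iteration adds finitely many valid linear cuts and tight $\varphi$-cuts anchored at the current or earlier iterates. Then $lb_t<1$ and $ub_t\ge3$ for every $t$.*

*Proof.* See Appendix A.6. □

**Example 2.** For the ReLU Lagrangian cuts, the instance has $c=0$, $p_1=p_2=1/2$, and

$$Q_1(x)=\begin{cases}0,&|x_1|=1,\\ 2,&|x_1|<1\text{ and }\min\{x_1,x_2\}\le0,\\ 6,&\text{otherwise},\end{cases} \tag{4}$$

$$Q_2(x)=\max\{12x_1-4,\ \ 2-48x_2,\ \ 2-12x_1+48x_2\}.$$

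The set where $Q_2<2$ is an open triangle in the positive quadrant with a vertex at the origin. The origin is optimal.

At an anchor in this triangle, a tight cut for $Q_1$ must give $(x_i-\hat x_i)^-$ a coefficient of at most $-4/\hat x_i$ for both $i$. Its value at the origin is therefore at most $-2$. After any finite number of such cuts, the master problem still allows $\theta_1=0$ near the origin, so its next solution again lies in the triangle. ⋄

Theorem 3 is consistent with the result of Deng and Xie that the cuts at all feasible points recover the epigraph. The method never visits the points it needs. The theorem does not cover nonlinear cuts that give up tightness, such as the regularized cuts of Zhang and Sun (2022) or normalized ReLU cuts that are not tight.

## 6. Conclusion

For a fixed ReLU reformulation in fixed dimension, we determined the worst-case number of iterations, up to polylogarithmic factors, on normalized Lipschitz instances with few affine pieces. Each additional ReLU function is worth a factor of two, and no choice of coefficients changes this rate. With discontinuous recourse, tight cuts at the iterates need not converge at all.

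The lower bound leaves room for methods that change the reformulation from one anchor to the next, or that derive cuts from several scenarios jointly.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $u=\sum_j\mu_ju^j$ be thin, and let $\mu_i$ be its largest barycentric coordinate. For $j\ne i$, both points $u\pm\mu_j(u^j-u^i)$ have nonnegative barycentric coordinates, so they lie in $S$. Thinness gives $\mu_j|a^\top(u^j-u^i)|<\lambda$. Hence $u$ belongs to the parallelepiped

$$\Big\{u^i+\sum_{j\ne i}\mu_j(u^j-u^i):\ 0\le\mu_j\le\frac{\lambda}{\max\{\lambda,|a^\top(u^j-u^i)|\}}\Big\}.$$

The volumes of these $n+1$ parallelepipeds sum to $V(S,a)$.

For the expectation, fix $i$ and substitute $\tau_j=a^\top(u^j-u^i)$ for $j\ne i$. The absolute Jacobian determinant is $n!\,\mathrm{vol}(S)$, the density of $a$ is $2^n$, and $|\tau_j|\le2n$. The expected volume of the $i$th parallelepiped is therefore at most

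$$2^n\Big(\int_{-2n}^{2n}\frac{\lambda\,d\tau}{\max\{\lambda,|\tau|\}}\Big)^n=\big(4\lambda(1+\ln(2n/\lambda))\big)^n.$$

Summing over $i$ completes the proof. □

### A.2. Proof of Lemma 2

We use the following form of the theorem of Warren (1968), given by Goldberg and Jerrum (1995). If $m\ge w$, then $m$ real polynomials of degree at most $k$ in $w$ variables realize at most $(8ekm/w)^w$ sign vectors in $\{-,0,+\}^m$.

For $\sigma\in\{0,1\}^k$, define recursively

$$\xi_j^\sigma(u)=\alpha_j^\top u+\sum_{l\in[j-1]}\beta_{jl}\sigma_l\xi^\sigma_l(u)+\beta_{j0},$$

and let

$$R_\sigma=\{u\in D:\ (2\sigma_j-1)\xi^\sigma_j(u)\ge0\ \text{ for all } j\in[k]\}.$$

Each $\xi_j^\sigma$ is affine in $u$. Induction on $j$ gives $z_j=\sigma_j\xi_j^\sigma$ on $R_\sigma$, so $\varphi$ is affine there. The polytopes $R_\sigma$ cover $D$: given $u$, take $\sigma_j=1$ exactly when $\xi_j(u)\ge0$.

A full-dimensional $R_\sigma$ has at most $k+2n$ facets. In a complete flag of faces, each face is the intersection of the next larger one with a facet. There are thus at most $(k+2n)^n$ flags, and the barycentric subdivision has one simplex per flag. Altogether, at most $P_k$ simplices cover $D$ up to a null set.

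Let $\gamma=M^{-n}$ and $\Gamma=D\cap\gamma\mathbb Z^n$. Call two networks equivalent if the signs of $\xi^\sigma_j(u)$ agree for all $j$, $\sigma$, and $u\in\Gamma$. These are $m=k2^k|\Gamma|$ polynomials of degree at most $k$ in the $w=k(n+1)+k(k-1)/2$ weights, and $m\ge w$. The number of equivalence classes is therefore at most $2^{O(k^2(k+\log M))}$.

Choose one network from each class. Replace each of its simplices $S$ by

$$S^-=\{u:\ u+[-\gamma,\gamma]^n\subseteq S\}.$$

This moves each facet inward by at most $\gamma\sqrt n$, so $\mathrm{vol}(S\setminus S^-)=O(\gamma)$. The sets $S^-$ with nonempty interior are simplices. They form the template of the class, and they miss volume $O(P_k\gamma)$.

Finally, let $S\subseteq R_\sigma$ and $u\in S^-$. The corners of a grid cell containing $u$ lie in $S\cap\Gamma$. They therefore belong to the polytope $R_\sigma$ of every equivalent network, and by convexity so does $u$. Every network in the class is thus affine on $S^-$. □

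### A.3. Proof of Theorem 1

*Step 1: Choice of the normals.* Let $k_0=\lceil(n-1)\log M\rceil$. List all pairs $(k,\mathcal T)$ in which $k\in[k_0]$ and $\mathcal T$ is a template for $k$ from Lemma 2. If there are $H$ pairs, set

$$J=\lfloor\log H\rfloor+1=O(\log^3M),\qquad r=\frac1{10J},\qquad\lambda=\frac{18}{rM}.$$

For large $M$ we have $1/M\le\lambda\le1/2$, and in particular $1/M\le r/8$.

Draw $a^1,\dots,a^J$ independently and uniformly from $[1/2,1]^n$. For a fixed pair, Lemma 1 and Markov's inequality show that each draw satisfies $\sum_{S\in\mathcal T}V(S,a^j)\le2P_k\bar V$ with probability at least $1/2$. The probability that some pair has no such draw is at most $H2^{-J}<1$. Fix an outcome in which every pair has one.

Round all entries up to multiples of $1/(2nM)$. They remain in $[1/2,1]$. Each inner product in the definition of $V$ changes by at most $1/M\le\lambda$, so each factor grows by at most a factor of 2. After rounding, every pair $(k,\mathcal T)$ has an index $j$ with

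$$\sum_{S\in\mathcal T}V(S,a^j)\le2^{n+1}P_k\bar V. \tag{5}$$

*Step 2: The instance.* Define $Q_s$ by (3), and let $U=nM+3$. On $\bar X$, $Q_s(x)$ is the minimum of $y_0$ over $y_0\in\mathbb R$ and $y_1,\dots,y_J\in\{0,1\}$ subject to

$$\begin{aligned}
&\textstyle\sum_{j\in[J]}y_j\le1,\qquad y_0\ge5-4\sum_{j\in[J]}y_j,\\
&y_0\ge\pm(x_i-\bar x_i^j)/r-U(1-y_j),&&i\in[n],\ j\in[J],\\
&y_0\ge3+(-1)^sM(a^j)^\top(x-\bar x^j)-U(1-y_j),&&j\in[J].
\end{aligned}$$

Every affine piece in (3) has gradient of $\infty$-norm at most $M$. This proves (i).

The open cubes $\{x:\|x-\bar x^j\|_\infty<5r\}$ are disjoint subsets of $\bar X$, and the $j$th maximum in (3) is at least 5 outside the $j$th cube. Outside all cubes, $Q_1=Q_2=5$. Inside cube $j$, put $\tau=M(a^j)^\top(x-\bar x^j)$. Then

$$Q_s(x)\ge\min\{5,\max\{1,3+(-1)^s\tau\}\},$$

and these two lower bounds sum to 6. Since $Q_s(\bar x^j)=3$, we obtain $v^*=3$.

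*Step 3: Points at which cuts are weak.* For $j\in[J]$, let

$$Z_j=\{x:\ \|x-\bar x^j\|_\infty\le r/2,\ \ |(a^j)^\top(x-\bar x^j)|\le1/M\}.$$

Fix $x_1,\dots,x_{n-1}$ with $|x_i-\bar x_i^j|\le r/(8n)$. The second constraint then defines an interval of values of $x_n$ of length at least $2/M$. On this interval, $|x_n-\bar x_n^j|\le2(r/8+1/M)\le r/2$. Hence

$$\mathrm{vol}(Z_j)\ge\frac2M\Big(\frac r{4n}\Big)^{n-1}. \tag{6}$$

**Claim 1.** *Let $x\in Z_j$, $\|v\|_\infty\le1$, and $(a^j)^\top v\ge\lambda$. If $g\le Q_s$ on $\bar X$ and $g$ is affine on $[x-rv/2,\,x+rv/2]$, then $g(x)\le2$.*

To prove the claim, set $d=(-1)^srv/2$. The segment lies within $\infty$-distance $r$ of $\bar x^j$, and $(-1)^sM(a^j)^\top d\ge9$. At $x-d/3$, the last term of the $j$th maximum in (3) is therefore at most $3+1-3=1$. Thus $Q_s(x-d/3)=1$, and (2) proves the claim.

Taking $v=(1,0,\dots,0)$ shows that every valid linear cut is at most 2 on $Z_j$. In particular, $v_\varphi(\emptyset)\le2$.

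*Step 4: Counting anchors.* Suppose that $v_\varphi(A)>2$. Then $|A|\ge1$, which proves (ii) when $k>k_0$.

For $k\le k_0$, take a template $\mathcal T$ of $\varphi$ and an index $j$ satisfying (5). Let $B\subseteq D$ consist of the points not covered by $\mathcal T$, together with the $(a^j,\lambda)$-thin points of its simplices. Lemmas 1 and 2 give

$$\mathrm{vol}(B)=O\big(P_k(J\log M/M)^n\big). \tag{7}$$

The sets $\hat x+B$ with $\hat x\in A$ must cover $Z_j$. Suppose instead that some $x\in Z_j$ lies in none of them. For each anchor $\hat x$, there are then $S\in\mathcal T$ and $v$ with $x-\hat x\pm v\in S$ and $(a^j)^\top v\ge\lambda$. Since $S\subseteq D$, we have $\|v\|_\infty\le1$. Since $\varphi$ is affine on $S$, Claim 1 applies to every cut anchored at $\hat x$. Thus $(x,\theta_1,\theta_2)=(x,2,2)$ is feasible for the master problem, contradicting $v_\varphi(A)>2$.

It follows that $|A|\,\mathrm{vol}(B)\ge\mathrm{vol}(Z_j)$. Using (6), (7), and $P_k=O(2^k\log^nM)$, we obtain

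$$|A|\,2^k=\Omega\Big(\frac{M^{n-1}}{J^{2n-1}(\log M)^{2n}}\Big)=\Omega\Big(\frac{M^{n-1}}{(\log M)^{8n-3}}\Big).$$

This proves (ii) for large $M$. □

### A.4. Proof of Lemma 3

Let $\xi_1,\dots,\xi_k$ be the inputs to the ReLU functions of $\varphi_\ell$. Each $\xi_j$, each $|\xi_j|$, and $\|u\|_1$ is a linear combination of the entries of $\varphi_\ell$. For $\sigma\in\{-1,1\}^k$, define

$$\nu_\sigma=\sum_{j\in[k]}(|\xi_j|-\sigma_j\xi_j)\ge0,\qquad C_\sigma=\{u:\ \|u\|_1=1,\ \nu_\sigma(u)=0\}.$$

The sets $C_\sigma$ cover the unit sphere of the 1-norm.

On this sphere, $\omega_{i,j}=|2\omega_{i,j-1}-1|\in[0,1]$. If $u,u'\in C_\sigma$, each absolute value is resolved with the same sign at both points. The difference $|\omega_{i,j}(u)-\omega_{i,j}(u')|$ therefore doubles at each level. Hence $\big||u_i|-|u_i'|\big|\le2^{-\ell}$ for $i<n$. Since both norms equal one, the corresponding difference for $i=n$ is at most $(n-1)2^{-\ell}$. The two points also lie in the same orthant, so

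$$\|u-u'\|_1\le2(n-1)2^{-\ell}<\delta.$$

For each nonempty $C_\sigma$, choose $u^\sigma\in C_\sigma$ and put

$$G_\sigma(u)=(\psi(u^\sigma)+\delta\Lambda)\|u\|_1+R\,\nu_\sigma(u),\qquad R\ge0.$$

At points of the sphere within distance $\delta$ of $u^\sigma$, the Lipschitz property gives $G_\sigma\ge\psi$. The points at distance at least $\delta$ form a compact set on which $\nu_\sigma>0$, so the inequality also holds there for large $R$. On $C_\sigma$, we have $G_\sigma=\psi(u^\sigma)+\delta\Lambda\le\psi+2\delta\Lambda$. Positive homogeneity extends both bounds to $\mathbb R^n$. □

### A.5. Proof of Theorem 2

*Step 1: The cuts.* For $\hat x\in\bar X$, define

$$\psi_{\hat x}(u)=\max_{f\in\mathcal F:\,f(\hat x)\ge1}\frac{|\nabla f^\top u|}{f(\hat x)},\qquad \Lambda(\hat x)=\max_{f\in\mathcal F:\,f(\hat x)\ge1}\frac{\|\nabla f\|_\infty}{f(\hat x)}\le M.$$

The index set is nonempty because $Q_s(\hat x)\ge1$. The function $\psi_{\hat x}$ is positively homogeneous and $\Lambda(\hat x)$-Lipschitz. We claim that

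$$Q_s(x)\ge Q_s(\hat x)\big(1-\psi_{\hat x}(x-\hat x)\big)\qquad\text{for all }x\in\bar X. \tag{8}$$

This is immediate if $\psi_{\hat x}(x-\hat x)\ge1$. Otherwise, each maximum in the representation of $Q_s$ contains some $f$ with $f(\hat x)\ge Q_s(\hat x)\ge1$. For this function, $f(x)\ge f(\hat x)(1-\psi_{\hat x}(x-\hat x))$, and (8) follows.

Apply Lemma 3 to $\psi_{\hat x}$. By (8), the inequalities

$$\theta_s\ge Q_s(\hat x)\big(1-G_\sigma(x-\hat x)\big) \tag{9}$$

are tight $\varphi_\ell$-cuts. We use only their averages over $s$.

*Step 2: Grouping the points.* Let $\eta=\varepsilon/(32n)$, and call the numbers $(1+\eta)^i$, $i=0,1,\dots$, thresholds. Put two points of $\bar X$ in the same group if, for every $f\in\mathcal F$, the value of $f$ reaches the same thresholds at both.

On the cube, $f$ varies by at most $nM$. Its range therefore contains at most $1+\log_{1+\eta}(1+nM)$ thresholds. The groups are thus determined by an arrangement of $O(K\log M/\varepsilon)$ hyperplanes, and there are $O((K\log M/\varepsilon)^n)$ groups.

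Within a group, the set of functions with $f\ge1$ is constant. For each such $f$ and any $x,x',x^\circ$ in the group,

$$|f(x)-f(x')|\le\eta f(x^\circ). \tag{10}$$

In particular, $\psi_x(x'-x)\le\eta$ and $\Lambda(x)\le2\Lambda(x^\circ)$.

*Step 3: A stopping condition.* Suppose that iterates $x^i$ and $x^t$, with $i<t$, lie in one group and satisfy

$$2\delta\Lambda(x^i)\|x^t-x^i\|_1\le\varepsilon/2. \tag{11}$$

The cuts (9) at $x^i$ and Lemma 3 give

$$lb_t\ge c^\top x^t+(1-\eta-\varepsilon/2)\mathcal Q(x^i).$$

Inequality (8) with anchor $x^t$ gives $\mathcal Q(x^i)\ge(1-\eta)\mathcal Q(x^t)$. Since $2\eta\le\varepsilon/2$ and $c^\top x^t\ge0$,

$$lb_t\ge(1-\varepsilon)\big(c^\top x^t+\mathcal Q(x^t)\big)\ge(1-\varepsilon)ub_t.$$

So the method stops at iteration $t$.

*Step 4: Packing.* Fix a group and a point $x^\circ$ in it, and let $\Lambda=\Lambda(x^\circ)$. We count the iterates in this group at which the method does not stop. If $\Lambda=0$, Step 3 shows that there is at most one. Otherwise, (11) fails for any two of them, so their difference $d$ satisfies

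$$\|d\|_1>\frac{\varepsilon}{8\delta\Lambda}.$$

Choose $f$ with $f(x^\circ)\ge1$ and a coordinate $i_0$ such that $|\partial_{i_0}f|=\|\nabla f\|_\infty=\Lambda f(x^\circ)$. By (10),

$$|d_{i_0}|\le\frac\eta\Lambda+\sum_{i\ne i_0}|d_i|.$$

Since $\delta\le2n$, we have $\eta\le\varepsilon/(16\delta)$. Combining these inequalities gives

$$\sum_{i\ne i_0}|d_i|>\frac{\varepsilon}{32\delta\Lambda}\ge\frac{\varepsilon}{32\delta M}.$$

Delete coordinate $i_0$ and divide $[0,1]^{n-1}$ into $\lceil32n\delta M/\varepsilon\rceil^{n-1}$ equal cubes. Each cube contains the projection of at most one of these iterates. Multiplying by the number of groups and substituting $\delta=2n2^{-\ell}$ and $2^{(n-1)\ell}=2^{k-n}$ proves the theorem. □

### A.6. Proof of Theorem 3

*Step 1: A triangle on which $\varphi$ is linear.* The plane is covered by finitely many polyhedra on which $\varphi$ is affine. One of them contains $(-\tau,-\tau^2)$ for a sequence $\tau\downarrow0$. It therefore contains the origin and agrees near the origin with a closed convex cone.

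This cone contains $(-1,-\tau)$ for small $\tau$ in the sequence. Hence it contains $(-1,0)$, and also $(-1,-b)$ for some rational $b\in(0,1]$. Since $\varphi(0)=0$, there is a rational $\rho\in(0,1/2]$ such that $\varphi$ is linear on

$$E=\mathrm{conv}\{(0,0),\ (-\rho,0),\ (-\rho,-b\rho)\}.$$

Example 2 uses $b=1$ and $\rho=1/2$.

*Step 2: The instance.* Let $c=0$ and $p_1=p_2=1/2$. Define $Q_1$ by (4). On $\bar X$, it is the value of

$$\min\Big\{2y_3+2y_4+6y_5:\ y\in\{0,1\}^5,\ \textstyle\sum_iy_i=1,\ \ 2y_1-1\le x_1\le1-2y_2-y_3,\ \ x_2\le1-y_4\Big\}.$$

The LP relaxation has value zero on $\bar X$. Every valid linear cut for $Q_1$ is nonpositive on $\bar X$, because $Q_1$ vanishes on both vertical edges.

Let $\mu_0,\mu_1,\mu_2$ be the barycentric coordinates of the triangle

$$\Delta=\mathrm{conv}\{(0,0),\ (\rho,0),\ (\rho,b\rho/4)\},$$

so that $\mu_0(x)=1-x_1/\rho$. Set $Q_2(x)=\max_i\{2-6\mu_i(x)\}$, which is the value of a linear program. Then $Q_2\ge0$, and $Q_2<2$ exactly on $\mathrm{int}\,\Delta$. If $|x_1|=1$, some $\mu_i$ is at most $-1$, so $Q_2\ge8$.

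The objective is therefore at least 4 on the vertical edges, at least 3 on $\mathrm{int}\,\Delta$, and at least 2 elsewhere. It equals 2 at the origin, so $v^*=2$. The initial Benders cuts state that $\theta_1\ge0$ and $\theta_2\ge Q_2(x)$.

*Step 3: Tight cuts are negative at the origin.* Let $\hat x\in\mathrm{int}\,\Delta$, and let $g(x)=6+\pi^\top\varphi(x-\hat x)$ define a tight cut for $Q_1$. Put

$$u'=(-\hat x_1,0),\qquad u''=(-\hat x_2/b,-\hat x_2),\qquad\kappa=1-\frac{\hat x_2}{b\hat x_1}>\frac34.$$

The vectors $u'$, $u''$, and $-\hat x=\kappa u'+u''$ lie in $E$. Since $Q_1(\hat x+u')=Q_1(\hat x+u'')=2$, validity gives $\pi^\top\varphi(u')\le-4$ and $\pi^\top\varphi(u'')\le-4$. Linearity on $E$ yields

$$g(0)\le6-4\kappa-4<-1.$$

*Step 4: Induction.* Suppose that all iterates before iteration $t$ lie in $\mathrm{int}\,\Delta$. The finitely many tight cuts for $Q_1$ are continuous, so by Step 3 they are all negative in a neighborhood of the origin. Choose $x\in\mathrm{int}\,\Delta$ in this neighborhood. Then $(x,\theta_1,\theta_2)=(x,0,Q_2(x))$ is feasible for the master problem, and

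$$lb_t\le Q_2(x)/2<1.$$

The initial cuts give $lb_t\ge Q_2(x^t)/2$. Hence $Q_2(x^t)<2$, so $x^t\in\mathrm{int}\,\Delta$. By induction, all iterates lie in $\mathrm{int}\,\Delta$, where the objective is at least 3. □
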